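# WHERE JOINT ASYMPTOTIC NORMALITY OF STANDARDIZED SAMPLE MEANS CAN FAIL

Claude

*Autonomous unpublished manuscript*

Consider $k$ iid samples with finite variances, any $r$ of which are independent; for $r=1$ the dependence between the samples is arbitrary. We determine all the sets of sample sizes on which the standardized sample means can stay away from the $k$-variate standard Normal distribution. They are the sets covered by finitely many relations in which the binary orders of magnitude of $r+1$ sample sizes determine one another. We also find the exact order of the number of scales at which all $k$ means can interact.

**1. Introduction and Results.** Fix integers $1\le r<k$ and write $[k]=\{1,\dots,k\}$. For each $i\in[k]$, let

$$\{X_{i,j}:j\ge1\}\ \text{ be iid with law } F_i,\ \text{mean } \mu_i \text{ and variance } \sigma_i^2\in(0,\infty). \tag{1}$$

For $\mathbf n=(n_1,\dots,n_k)\in\mathbb N^k$, put

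$$Y^{(i)}_n=\frac1{\sqrt n}\sum_{j=1}^n\frac{X_{i,j}-\mu_i}{\sigma_i},\qquad Y_{\mathbf n}=\big(Y^{(1)}_{n_1},\dots,Y^{(k)}_{n_k}\big). \tag{2}$$

Let $\Phi^k$ be the standard Normal distribution on $\mathbb R^k$. When the $k$ sequences are independent,

$$Y_{\mathbf n}\ \text{converges in distribution to } \Phi^k \text{ as } \min_i n_i\to\infty. \tag{3}$$

Majumdar and Majumdar (2017) take $k=2$ and assume only that the pairs $(X_{1,j},X_{2,j})$ are independent over $j$. They prove that (3) is then equivalent to the convergence to 0 of the Cesàro means of the correlations within the pairs. Thus a statement about all $(n_1,n_2)$ is decided on the diagonal $n_1=n_2$. This is possible because, under their assumption, means based on very different sample sizes are almost independent.

We drop that assumption, so that an observation may depend on the whole of the other samples, and ask what takes the place of the diagonal. On which sets of sample sizes can (3) fail?

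An *$r$-coupling* is a joint law of the sequences in (1) under which any $r$ of the sequences are independent. Every joint law is a 1-coupling. The *octave* of $n$ is $\ell(n)=\lfloor\log_2n\rfloor$, and the *cell* of $\mathbf n$ is $(\ell(n_1),\dots,\ell(n_k))\in\mathbb N_0^k$. For $J\subseteq[k]$, a set $M\subseteq\mathbb N_0^J$ is a *matching* if any two of its points differ in every coordinate. A *tie* is a set

$$\big\{\mathbf n:\ (\ell(n_i))_{i\in J}\in M\big\},\quad\text{where } |J|=r+1 \text{ and } M \text{ is a matching.} \tag{4}$$

Call $\mathcal E\subseteq\mathbb N^k$ *thin* if, for some $N$, finitely many ties cover $\mathcal E\cap[N,\infty)^k$.

**Theorem 1** For any laws $F_1,\dots,F_k$ as in (1) and any $\mathcal E\subseteq\mathbb N^k$, the following are equivalent.

(a) Under every $r$-coupling, $\mathcal E$ contains a sequence, with all coordinates tending to $\infty$, along which $Y_{\mathbf n}$ converges in distribution to $\Phi^k$.

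(b) $\mathcal E$ is not thin.

**Remark 1** Let $r=1$. The set $\{(n,n^2)\}$ is covered by two ties, so some coupling destroys (3) along all its subsequences. No coupling does this for $\{(n,2^n)\}$, because a tie contains at most one of the $2^\ell$ points with $\ell(n)=\ell$.

For $k=3$, the set $\{(n_1,n_2,n_1n_2)\}$ is not thin either. Its part in $[N,\infty)^3$ has order $L^2$ cells with first two coordinates below $L$, and a tie contains at most $2L$ of them. So, however three samples depend on each other, their means are jointly asymptotically Normal along some sequence with $n_3=n_1n_2$. //

Theorem 1 comes from a statement about finite sample sizes. Let $\mathcal L$ be the set of 1-Lipschitz functions from $\mathbb R$ to $[-1,1]$, and put

$$\Delta(\mathbf n)=\sup_{f_1,\dots,f_k\in\mathcal L}\Big|\mathrm E\prod_{i}f_i(Y^{(i)}_{n_i})-\prod_i\mathrm Ef_i(Y^{(i)}_{n_i})\Big|. \tag{5}$$

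Along a sequence with $\min_in_i\to\infty$, convergence to $\Phi^k$ is equivalent to $\Delta(\mathbf n)\to0$ [Lemma A.3].

**Theorem 2** (a) There is a constant $C$, depending only on $k$, such that for every $r$-coupling and every $\epsilon\in(0,1]$, the set $\{\mathbf n:\Delta(\mathbf n)\ge\epsilon\}$ is covered by at most $(2/\epsilon)^C$ ties.

(b) Given $F_1,\dots,F_k$ and a finite union of ties, there is an $r$-coupling under which $\Delta$ is bounded away from 0 on that union.

**Remark 2** A tie contains at most $L^{k-r}$ of the $L^k$ cells in $\{0,\dots,L-1\}^k$, with equality for a diagonal matching. Hence the proportion of these cells in which $\Delta$ reaches $\epsilon$ is at most $(2/\epsilon)^CL^{-r}$, and the power of $L$ cannot be improved. In particular, (3) holds in logarithmic density with no assumption on the dependence between the samples. //

Theorem 2 locates the dependence but does not say how many of the means take part in it. Dependence involving all $k$ of them is measured by the interaction of Lancaster (1969), whose size we define as

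$$\Lambda(\mathbf n)=\sup_{f_1,\dots,f_k\in\mathcal L}\Big|\mathrm E\prod_i\Big(f_i(Y^{(i)}_{n_i})-\mathrm Ef_i(Y^{(i)}_{n_i})\Big)\Big|. \tag{6}$$

Call $W\subseteq\mathbb N_0^k$ a *bundle of rank* $q\ge0$ if there are disjoint sets $J_1,\dots,J_q\subseteq[k]$, each of size $r+1$, with two properties:

- the projection of $W$ on each $J_t$ is a matching;
- distinct points of $W$ have distinct projections on $J_1\cup\dots\cup J_q$.

Such a bundle has at most $L^q$ points in $\{0,\dots,L-1\}^k$. For example, when $r=1$ and $k=3$, the set $\{(\ell,\ell,m(\ell)):\ell\ge0\}$ is a bundle of rank 1 for every function $m$.

**Theorem 3** (a) For every $r$-coupling and $\epsilon\in(0,1]$, the cells that meet $\{\Lambda\ge\epsilon\}$ are covered by at most $C(k,\epsilon)$ bundles. In particular, at most

$$C(k,\epsilon)\,L^{\lfloor k/(r+1)\rfloor}$$

of them lie in $\{0,\dots,L-1\}^k$.

(b) Given $F_1,\dots,F_k$, there are an $r$-coupling and an $\epsilon>0$ such that, for every $L$, we have $\Lambda\ge\epsilon$ throughout at least $L^{\lfloor k/(r+1)\rfloor}$ of the cells in $\{0,\dots,L-1\}^k$.

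(c) Let $k\le2r+2$. Given $F_1,\dots,F_k$ and a finite union of bundles, there is an $r$-coupling under which $\Lambda$ is bounded away from 0 throughout the cells of that union.

Thus three arbitrarily dependent samples can interact in only $O(L)$ of the $L^3$ cells, and five in only $O(L^2)$ of the $L^5$ cells.

**Remark 3** We know of no earlier description of these exceptional sets. For two samples, the mixing form of the central limit theorem [Rényi (1958)] gives $\Delta(n_1,n_2)\to0$ as $n_2\to\infty$ with $n_1$ fixed. Bessel's inequality can be used to bound the number of exceptional octaves in each row and column, which settles the case $k=2$. For $k\ge3$, bounds along axis-parallel lines do not suffice, as the last example in Remark 1 shows.

The closest general result is Theorem 2.6 of Arnese and Lacker (2026). Under a variance inequality for additive functions of $L$ variables, it bounds the average distance of a $k$-dimensional marginal from the product of its marginals by a multiple of $L^{-2/(3(k+4))}$. Their hypothesis is much weaker than ours, and their conclusion concerns typical tuples only. In our setting we identify the exceptional tuples and obtain their exact order.

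Parity constraints like those behind our converses are classical. For their relatives in counterexamples to the central limit theorem within one sample, see Boglioni Beaulieu, Lafaye de Micheaux, and Ouimet (2021) and Raič (2025). //

The main tool is Proposition 1: any coupling of finitely many independent families has an approximate dependency graph of bounded degree. Its proof conditions on a random subset of the variables, as in the pinning lemma of Montanari (2008) and Raghavendra and Tan (2012); see also Austin (2018). It also uses the idea that too many short constraints would make most variables predictable from a sparse subset. Dinur and Kaufman (2010) used that idea to bound the number of tests of a locally testable code. The related problem of covering all circuits of a matroid by a sparse graph is studied by Bérczi and Schwarcz (2023).

Section 2 contains the proofs. The standard facts they use are collected in Appendices A.1 and A.2.

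**2. Proofs.** We may assume that $\mu_i=0$ and $\sigma_i=1$. For a family $\{Q_v\}$ of discrete random variables and a finite index set $A$, write $Q_A=(Q_v)_{v\in A}$. We abbreviate the entropy $\mathrm H(Q_A)$ to $\mathrm H(A)$, and likewise for conditional entropy and mutual information $\mathrm I$. The *total correlation*

$$\mathrm{TC}(A)=\sum_{v\in A}\mathrm H(v)-\mathrm H(A) \tag{7}$$

is the relative entropy of the law of $Q_A$ with respect to the product of its marginals.

<u>Proof of Theorem 1</u> We use Theorem 2, proved next. Suppose $\mathcal E$ is not thin. By Theorem 2(a), for every $t$ there is $\mathbf n_t\in\mathcal E\cap[t,\infty)^k$ with $\Delta(\mathbf n_t)<1/t$, and Lemma A.3 gives (a).

If $\mathcal E$ is thin, Theorem 2(b) gives a coupling under which $\Delta$ is bounded away from 0 on some $\mathcal E\cap[N,\infty)^k$. By Lemma A.3, (a) fails. $\square$

For the remaining proofs, let $V=[k]\times\mathbb N_0$, and say that the vertex $(i,\ell)$ belongs to sample $i$. A *transversal* is a subset of $V$ with exactly one vertex in each sample. We identify transversals with cells, and write $A(\mathbf n)$ for the transversal of $\mathbf n$. The following three lemmas are proved at the end of the section.

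**Lemma 1** Let $\eta=2^{-b}$ with $b\in\mathbb N$, and put $\lambda=2b$ and $h=2\eta^{-4}$. For each $v=(i,\ell)\in V$ there is a finitely valued function $Q_v$ of $\{X_{i,j}:2^{\ell-\lambda}<j\le2^{\ell+1}\}$, with $\mathrm H(v)\le h$, that has the following property. For every $n$ with $\ell(n)=\ell$, some function $\widetilde Y^{(i)}_n$ of $Q_v$ satisfies

$$\mathrm E\big|Y_n^{(i)}-\widetilde Y^{(i)}_n\big|\le5\eta. \tag{8}$$

Call $(i,\ell)$ and $(i,\ell')$ *close* if $|\ell-\ell'|\le\lambda$. Call a set *separated* if no two distinct vertices in it are close. Under an $r$-coupling,

$$\text{a separated set that meets at most } r \text{ samples indexes an independent family of the } Q_v. \tag{9}$$

**Lemma 2** Let $K\ge2$ be an integer and $\delta\in(0,1]$. Under any $r$-coupling there is a graph $G$ on $V$, with degrees at most $(2/(\eta\delta))^{C(k,K)}$, that has the following property. If $A$ is separated, $|A|\le K$, and every component of the induced graph $G[A]$ has at most $r$ vertices, then $\mathrm{TC}(A)\le\delta$.

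Call a family of finite subsets of $V$ *admissible* if every nonempty set that is a symmetric difference of finitely many of its members meets at least $r+1$ samples.

**Lemma 3** Let $\mathcal W_1,\dots,\mathcal W_N$ be admissible. There are an $r$-coupling, an $f\in\mathcal L$ and an $\epsilon_0>0$ such that

$$\mathrm E\prod_{i\in J}\Big(f(Y^{(i)}_{n_i})-\mathrm Ef(Y^{(i)}_{n_i})\Big)\ge\epsilon_0 \tag{10}$$

whenever $J\subseteq[k]$ is nonempty and $\{(i,\ell(n_i)):i\in J\}$ belongs to some $\mathcal W_t$.

Given a graph $G$ on $V$ with degrees at most $D\ge1$, let $\mathcal T(G)$ be the family of connected sets of $r+1$ vertices that lie in distinct samples. By Lemma A.1, each member meets at most $(r+1)!\,D^r$ members, itself included. Color the members so that intersecting ones get different colors, and then sort them by the samples they meet. This shows that

$$\mathcal T(G)\ \text{splits into at most } 2^k(r+1)!\,D^r \text{ classes, each a matching on some } J \text{ with } |J|=r+1. \tag{11}$$

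<u>Proof of Theorem 2</u> (a) Choose $\eta=2^{-b}$ with $\epsilon/(80k)<\eta\le\epsilon/(40k)$. Let $G$ be the graph of Lemma 2 for $K=k$ and $\delta=\epsilon^2/8$.

Suppose that $A(\mathbf n)$ contains no member of $\mathcal T(G)$. Then every component of $G[A(\mathbf n)]$ has at most $r$ vertices, by Lemma A.1. Transversals are separated, so $\mathrm{TC}(A(\mathbf n))\le\delta$. Replacing each $Y$ by $\widetilde Y$ changes each of the two terms in (5) by at most $5k\eta$. Pinsker's inequality therefore gives

$$\Delta(\mathbf n)\le10k\eta+\sqrt{2\delta}<\epsilon.$$

Hence $\{\Delta\ge\epsilon\}$ is covered by the ties defined by the classes in (11). Their number is at most $(2/\epsilon)^C$, by the degree bound in Lemma 2.

(b) For a tie as in (4), the sets $\{(i,\ell_i):i\in J\}$ with $(\ell_i)\in M$ are pairwise disjoint and each meets $r+1$ samples. They therefore form an admissible family. Apply Lemma 3 to the families of the given ties.

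Write $f_i=f(Y^{(i)}_{n_i})$ and expand $\prod_{i\in J}\{\mathrm Ef_i+(f_i-\mathrm Ef_i)\}$. Every term with between 1 and $r$ centered factors has mean 0. So, for $\mathbf n$ in the tie,

$$\mathrm E\prod_{i\in J}f_i-\prod_{i\in J}\mathrm Ef_i=\mathrm E\prod_{i\in J}(f_i-\mathrm Ef_i)\ge\epsilon_0.$$

Using the test function 1 outside $J$, we obtain $\Delta(\mathbf n)\ge\epsilon_0$. $\square$

<u>Proof of Theorem 3</u> (a) Choose $\eta=2^{-b}\le\epsilon/(20k2^k)$, depending only on $k$ and $\epsilon$. Call a transversal $A$ *active* if there are functions $\phi_v$, with $|\phi_v|\le2$ and $\mathrm E\phi_v(Q_v)=0$, such that

$$\Big|\mathrm E\prod_{v\in A}\phi_v(Q_v)\Big|\ge\epsilon/2.$$

Replacing each $Y$ by $\widetilde Y$ changes the expectation in (6) by at most $5k2^k\eta\le\epsilon/4$. Hence $\Lambda(\mathbf n)\ge\epsilon$ implies that $A(\mathbf n)$ is active.

Let $A$ be active, let $P\subseteq A$ be nonempty, and put $S=A\setminus P$. Consider the law that keeps the marginals of $Q_S$ and of the $Q_v$, $v\in P$, and makes them all independent. Under it, $\prod_{v\in A}\phi_v$ has mean 0. The relative entropy of the true law with respect to this one is the left side below, so Pinsker's inequality gives

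$$\sum_{v\in P}\mathrm H(v)-\mathrm H(P\mid S)\ge\gamma,\qquad\text{where } \gamma=\epsilon^2/2^{2k+3}. \tag{12}$$

Let $N=\lfloor(kh+1)/\gamma\rfloor+1$. Let $G$ be the graph of Lemma 2 for $K=kN$ and $\delta=1$, and let $D\ge1$ be the degree bound given there.

In each active $A$, choose a maximal collection of disjoint members of $\mathcal T(G)$, and call their union $A^*$. By maximality, every component of $G[A\setminus A^*]$ has at most $r$ vertices. We claim that

$$\text{at most } k!\,R^k \text{ active transversals have the same } A^*,\quad\text{where } R=N\big(1+k(D+2\lambda)\big). \tag{13}$$

Otherwise, by Lemma A.2, $R$ of them form a sunflower. Its kernel $S$ contains the common $A^*$, and its petals are nonempty and disjoint. Each petal is adjacent in $G$, or close, to at most $k(D+2\lambda)$ other petals. We can therefore select petals $P_1,\dots,P_N$, no two of which are adjacent or close.

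Their union $U$ is separated and has at most $kN$ vertices. Every component of $G[U]$ lies in one petal, and so has at most $r$ vertices. Thus $\mathrm{TC}(U)\le1$. Sum (12) over the selected petals and use the subadditivity of conditional entropy:

$$N\gamma\le\sum_{v\in U}\mathrm H(v)-\mathrm H(U\mid S)=\mathrm{TC}(U)+\mathrm I(U;S)\le1+kh.$$

This contradicts the choice of $N$ and proves (13).

Number the active transversals that share a given $A^*$. Label each active $A$ by its number and by the set of classes in (11) to which its chosen members belong. The number of labels is bounded in terms of $k$ and $\epsilon$.

For a fixed label, the classes determine disjoint sets $J_1,\dots,J_q$, and the projection of $A$ on each $J_t$ lies in the corresponding matching. These projections determine $A^*$, which together with the number determines $A$. So the transversals with one label form a bundle. The count follows from $q\le k/(r+1)$.

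(b) Partition $[k]$ into $q=\lfloor k/(r+1)\rfloor$ groups, each of size at least $r+1$. Let $\mathcal W$ consist of the transversals whose octave is constant on each group. Its members, and hence their symmetric differences, are unions of the pairwise disjoint sets $\text{group}\times\{\ell\}$. Thus $\mathcal W$ is admissible. It has $L^q$ members in $\{0,\dots,L-1\}^k$, and Lemma 3 applies with $J=[k]$.

(c) By Lemma 3, it suffices to show that every bundle is admissible. Its rank is at most 2.

A bundle of rank 0 has at most one member, which meets all $k$ samples. In rank 1, distinct members have distinct vertices in every sample of $J_1$. A symmetric difference of one or more distinct members therefore meets all these samples. In rank 2 we have $[k]=J_1\cup J_2$. Each member is then a union of two sets from a fixed family of pairwise disjoint sets that meet $r+1$ samples each, and we argue as in (b). $\square$

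Lemma 2 rests on the next result, which does not involve sample means.

**Proposition 1** Let $\{Q_v:v\in\mathcal V\}$ be a countable family of finitely valued random variables with entropies at most $h$, where $h\ge1$. Suppose that $\mathcal V$ splits into $m$ classes, each indexing an independent family. For every integer $K\ge2$ and every $\delta\in(0,1]$, there is a graph on $\mathcal V$, with degrees at most

$$K\,(4Kmh/\delta)^K,$$

such that $\mathrm{TC}(A)\le\delta$ for every set $A$ of at most $K$ vertices that contains no edge.

<u>Proof of Proposition 1</u> It suffices to treat finite $\mathcal V$. Indeed, take such graphs on finite sets increasing to $\mathcal V$, and pass to a subsequence along which the status of every pair is eventually constant. The limit graph has both required properties.

Put $p=\delta/(2Kmh)$. Let $\tau_v$, $v\in\mathcal V$, be independent and uniform on $(0,1)$, and let $R_s=\{v:\tau_v<s\}$. All informations below are computed for fixed index sets, and $\mathbf E$ averages them over the $\tau_v$.

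*An ordering.* If $\mathcal C$ indexes an independent family, then for every $T\subseteq\mathcal V$,

$$\sum_{x\in\mathcal C}\mathrm I(x;T)\le\mathrm I(\mathcal C;T)\le\mathrm H(T). \tag{14}$$

Hence, for any nonempty $S\subseteq\mathcal V$,

$$\sum_{x\in S}\mathbf E\,\mathrm I(x;R_p\cap S)\le m\,\mathbf E\,\mathrm H(R_p\cap S)\le mhp\,|S|.$$

So some $x\in S$ has $\mathbf E\,\mathrm I(x;(R_p\cap S)\setminus x)\le mhp$. Start with $S=\mathcal V$, place such an $x$ last, delete it, and repeat. We obtain a linear order $\prec$ for which, with $\mathcal V_x=\{y:y\prec x\}$,

$$\mathbf E\,\mathrm I(x;R_p\cap\mathcal V_x)\le mhp\quad\text{for every } x. \tag{15}$$

*Weights on pairs.* For $y\prec x$, define

$$g_{xy}(s)=\mathbf E\,\mathrm I\big(x;y\mid(R_s\cap\mathcal V_x)\setminus y\big),\qquad w_{xy}=\frac2p\int_{p/2}^pg_{xy}(s)\,ds.$$

We bound the sums of these weights by two applications of the chain rule. First reveal $R_p\cap\mathcal V_x$ in increasing order of $\tau$. This gives, almost surely,

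$$\mathrm I(x;R_p\cap\mathcal V_x)=\sum_{y\prec x}\mathbf 1\{\tau_y<p\}\,\mathrm I(x;y\mid R_{\tau_y}\cap\mathcal V_x).$$

Condition the $y$th term on $\tau_y$ and use (15):

$$\sum_{y\prec x}\int_0^pg_{xy}(s)\,ds\le mhp. \tag{16}$$

Next fix $y$ and $s$, and reveal $R_s\setminus y$ in the order $\prec$. Keeping only the terms with $x\succ y$, we get

$$h\ge\mathrm I(y;R_s\setminus y)\ge\sum_{x\succ y}\mathbf 1\{x\in R_s\}\,\mathrm I\big(x;y\mid(R_s\cap\mathcal V_x)\setminus y\big).$$

The event $\{x\in R_s\}$ is independent of $R_s\cap\mathcal V_x$. Therefore

$$s\sum_{x\succ y}g_{xy}(s)\le h. \tag{17}$$

By (16), (17) and $p\le1/m$,

$$\text{the weights of the pairs containing any one vertex sum to at most } 2mh+2h/p\le4h/p. \tag{18}$$

*The weights control small sets.* Let $B=\{y_1,\dots,y_d\}\subseteq\mathcal V_x$ with $d\le K-1$, and put $B_j=\{y_1,\dots,y_j\}$. Fix $s\in[p/2,p]$ and write $R=R_s\cap\mathcal V_x$. Then

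$$\mathrm I(x;B)\le\mathrm I(x;R\cup B)\le\mathrm I(x;R)+\sum_{j=1}^d\mathrm I\big(x;y_j\mid(R\setminus y_j)\cup B_{j-1}\big).$$

The second inequality is the chain rule, whose $j$th term vanishes if $y_j\in R$ and otherwise equals the one displayed.

The law of $(R\setminus y_j)\cup B_{j-1}$ is the conditional law of $R\setminus y_j$ given the event $B_{j-1}\subseteq R$. That event has probability $s^{j-1}\ge(p/2)^{K-2}$. Conditional information is nonnegative, so the $j$th term has mean at most $(2/p)^{K-2}g_{xy_j}(s)$. Also $\mathbf E\,\mathrm I(x;R)\le mhp$, by (15) and monotonicity. Averaging over $s$ yields

$$\mathrm I(x;B)\le mhp+(2/p)^{K-2}\sum_{y\in B}w_{xy}.$$

Since $\mathrm{TC}(A)=\sum_{x\in A}\mathrm I(x;A\cap\mathcal V_x)$, every $A$ with $|A|\le K$ satisfies

$$\mathrm{TC}(A)\le\frac\delta2+(2/p)^{K-2}\sum_{x,y\in A,\ y\prec x}w_{xy}. \tag{19}$$

Join $x$ and $y$ when $w_{xy}>\delta(p/2)^{K-2}/K^2$. If $A$ contains no edge, then (19) gives $\mathrm{TC}(A)\le\delta$. By (18), the degrees are at most $2hK^2\delta^{-1}(2/p)^{K-1}\le K(4Kmh/\delta)^K$. $\square$

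<u>Proof of Lemma 1</u> Let $S(t)=\sum_{j\le t}X_{i,j}$ for real $t>0$, and let $u=2^{\ell-\lambda}$. For the $\eta^{-2}$ integers $a$ with $2^\lambda\le a<2^{\lambda+1}$, put

$$Z_a=2^{-\ell/2}\big(S(au)-S(u)\big),\qquad\text{so that } \mathrm EZ_a^2\le2.$$

Let $\operatorname{rd}(x)$ be a nearest point to $x$ in $\eta\mathbb Z\cap[-1/\eta,1/\eta]$. Then $|x-\operatorname{rd}(x)|\le\eta+\eta x^2$. Define $Q_v=(\operatorname{rd}(Z_a))_a$. It depends only on the stated observations, and

$$\mathrm H(v)\le\eta^{-2}\log(1+2\eta^{-2})\le h.$$

Given $n$ with $\ell(n)=\ell$, let $a=\lfloor n/u\rfloor$ and $\widetilde Y^{(i)}_n=(2^\ell/n)^{1/2}\operatorname{rd}(Z_a)$. If $u\ge1$, then $S(n)-2^{\ell/2}Z_a$ is a sum of at most $2u$ observations. If $u<1$, it is 0, because $au=n$ and $S(u)=0$. The left side of (8) is therefore at most $(2u/n)^{1/2}+3\eta\le5\eta$. $\square$

<u>Proof of Lemma 2</u> We construct increasing graphs $G_1,\dots,G_{K+1}$ on $V$, beginning with the graph $G_1$ that has no edges. Suppose that $G_t$ has degrees at most $D_t\ge1$. A *$t$-cluster* is a nonempty separated set of at most $r$ vertices that is connected in $G_t$. By Lemma A.1, each vertex lies in at most $d_t=r!\,D_t^r$ of the $t$-clusters.

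Say that two $t$-clusters conflict if a vertex of one is equal or close to a vertex of the other. Each conflicts with at most $r(2\lambda+1)d_t$ of them, itself included. Color the clusters so that conflicting ones get different colors, and sort them further by the samples they meet. This gives at most $m_t=2^kr(2\lambda+1)d_t$ classes.

The clusters of one class are disjoint, and their union is a separated set meeting at most $r$ samples. By (9), the variables $Q_B$, with $B$ ranging over one class, are independent. Each has entropy at most $rh$. Apply Proposition 1 to the family $\{Q_B\}$, obtaining a graph $\Gamma_t$ on the $t$-clusters.

Form $G_{t+1}$ by adding to $G_t$ every edge between distinct vertices $v\in B$ and $v'\in B'$, where $B$ and $B'$ are adjacent in $\Gamma_t$. Its degrees are at most

$$D_{t+1}=D_t+rd_tK(4Km_trh/\delta)^K.$$

Take $G=G_{K+1}$. Since $\lambda\le2/\eta$ and $h=2\eta^{-4}$, the degree bound follows by iterating this recursion $K$ times.

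Let $A$ be a nonempty set as in the lemma. The partitions of $A$ into the components of $G_t[A]$ become coarser as $t$ increases, and each has between 1 and $K$ parts. For some $t\le K$, the partitions at $t$ and $t+1$ therefore coincide.

Their parts $B$ lie within components of $G[A]$, so they are $t$-clusters. No two are adjacent in $\Gamma_t$, since they would then merge in $G_{t+1}$. Thus $\sum_B\mathrm H(B)-\mathrm H(A)\le\delta$. Finally, $\mathrm H(B)=\sum_{v\in B}\mathrm H(v)$ by (9), and hence $\mathrm{TC}(A)\le\delta$. $\square$

<u>Proof of Lemma 3</u> First consider one admissible family $\mathcal W$. The finite subsets of $V$ form a vector space over $\mathbb F_2$ under symmetric difference. Let $\mathcal D$ be the span of $\mathcal W$. Let $\omega$ have the Haar distribution on the compact group

$$\Big\{\omega\in\{-1,1\}^V:\ \prod_{v\in A}\omega_v=1\ \text{for all } A\in\mathcal D\Big\}.$$

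If $A\notin\mathcal D$, some linear functional vanishes on $\mathcal D$ but not at $A$, so $\prod_{v\in A}\omega_v$ is a nontrivial character of this group. Hence

$$\mathrm E\prod_{v\in A}\omega_v=\mathbf 1\{A\in\mathcal D\}\quad\text{for every finite } A. \tag{20}$$

By admissibility, the signs belonging to any $r$ samples are independent and fair.

For $v=(i,\ell)$, the *block* of $v$ consists of the $X_{i,j}$ with $2^{\ell-1}<j\le2^\ell$. Let $b_\ell$ be its size and $\xi_v$ its sum. Put

$$g_v=\tfrac12\big(\operatorname{sgn}\xi_v-\mathrm E\operatorname{sgn}\xi_v\big),$$

with the expectation taken under the iid law. Given $\omega$, draw the blocks independently, the block of $v$ having density $1+\omega_vg_v$ with respect to its iid law. Since $|g_v|\le1$ and $\mathrm Eg_v=0$, this is a probability density. Averaging over the signs of any $r$ samples shows that we have an $r$-coupling.

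The ratios $\mathrm E|\xi_v|/\sqrt{b_\ell}$ lie in $(0,1]$ and tend to $\sqrt{2/\pi}$ as $\ell\to\infty$. They are therefore bounded below by some $c\in(0,1]$. Because $g_v$ is a symmetric function of the block, each observation in the block has conditional mean $\omega_v\mathrm E|\xi_v|/(2b_\ell)$. Consequently

$$\mathrm E(Y^{(i)}_n\mid\omega)=\sum_{\ell\le\ell(n)+1}a_\ell\,\omega_{(i,\ell)},\qquad a_\ell\ge0,\quad a_{\ell(n)}\ge\frac c4,\quad\sum_\ell a_\ell\le3, \tag{21}$$

where the $a_\ell$ depend on $i$ and $n$. The lower bound holds because the block of $(i,\ell(n))$ lies among the first $n$ observations and has size at least $n/4$. The upper bound follows from $a_\ell\le\frac12\sqrt{b_\ell/n}$.

The densities are at most 2, so the conditional variance of $Y_n^{(i)}$ is at most 2. With (21), this gives

$$\mathrm E\big((Y^{(i)}_n)^2\mid\omega\big)\le11. \tag{22}$$

The samples are independent given $\omega$. By (20) and (21), for all $J$ and $\mathbf n$,

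$$\mathrm E\prod_{i\in J}Y^{(i)}_{n_i}\ge(c/4)^k\,\mathbf 1\big\{\{(i,\ell(n_i)):i\in J\}\in\mathcal W\big\}. \tag{23}$$

We now pass to a bounded test function. For $\kappa\ge12$, let $f(y)=\max(-1,\min(y/\kappa,1))$, which belongs to $\mathcal L$. Put $Z_i=\kappa\{f(Y^{(i)}_{n_i})-\mathrm Ef(Y^{(i)}_{n_i})\}$. Since $|y-\kappa f(y)|\le y^2/\kappa$, (22) gives

$$\big|\mathrm E(Z_i\mid\omega)-\mathrm E(Y^{(i)}_{n_i}\mid\omega)\big|\le12/\kappa.$$

Both conditional means are at most 4 in absolute value. By conditional independence,

$$\Big|\mathrm E\prod_{i\in J}Z_i-\mathrm E\prod_{i\in J}Y^{(i)}_{n_i}\Big|\le3k4^k/\kappa. \tag{24}$$

Finally, mix with equal weights the couplings built from $\mathcal W_1,\dots,\mathcal W_N$. Any $r$ samples have the same product law under each of them, so the mixture is an $r$-coupling. The centering constants are also the same under each. Whenever the condition of the lemma holds, (23) and (24) give

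$$\mathrm E\prod_{i\in J}Z_i\ge\frac{(c/4)^k}N-\frac{3k4^k}\kappa.$$

For $\kappa$ large enough, (10) follows with $\epsilon_0=\kappa^{-k}(c/4)^k/(2N)$. $\square$

**Remark 4** Theorem 3(c) fails for every $k>2r+2$. Let $m:\mathbb N_0^2\to\mathbb N_0$ be injective. Consider the cells whose first $r+1$ coordinates equal $\alpha$, whose next $r+1$ equal $\beta$, whose last equals $m(\alpha,\beta)$, and whose other coordinates are 0. They form a bundle of rank 2.

Suppose that $\Lambda\ge\epsilon$ on these cells, and use the notation of the proof of Theorem 3(a). Let $T=[k-1]\times\{0,\dots,L-1\}$. By (12), each of the $L^2$ vertices $v=(k,m(\alpha,\beta))$ with $\alpha,\beta<L$ has $\mathrm I(v;T)\ge\gamma$. These vertices split into $\lambda+1$ separated sets, so (9) and (14) give $L^2\gamma\le(\lambda+1)kLh$. This is false for large $L$. //

**Remark 5** Theorems 1 and 2 characterize the exceptional sets for all $k$ and $r$. Two finer questions remain open here. We have not determined which bundles can carry a $k$-fold interaction when $k>2r+2$, nor the best power of $1/\epsilon$ in Theorem 2(a). //

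**A.1. Graphs and set systems.**

**Lemma A.1** Let $G$ be a countable graph with degrees at most $D$.

(a) If $D\ge1$, each vertex lies in at most $(s-1)!\,D^{s-1}$ connected sets of $s$ vertices.

(b) A connected set with more than $s$ vertices contains a connected set of $s$ vertices.

(c) $G$ has a proper coloring with $D+1$ colors.

<u>Proof of Lemma A.1</u> A connected set can be grown from any of its vertices by adding one neighbor at a time, and a set of $j$ vertices has at most $jD$ neighbors. This gives (a) and (b). For (c), enumerate the vertices and color them greedily. $\square$

A *sunflower* is a family of sets any two of which have the same intersection, called the *kernel*. Removing the kernel from each set leaves its *petal*.

**Lemma A.2** [Erdős and Rado (1960)] A family of more than $k!\,(R-1)^k$ distinct sets of size $k$ contains a sunflower with $R$ members.

**A.2. Results from probability and information theory.** We use natural logarithms. The chain rules, the nonnegativity of conditional mutual information, the subadditivity of entropy and Pinsker's inequality can be found in Cover and Thomas (2006). We use the last in the following form. If $\nu$ has relative entropy $d$ with respect to $\nu'$, and $|\phi|\le1$, then $|\int\phi\,d\nu-\int\phi\,d\nu'|\le\sqrt{2d}$.

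**Lemma A.3** Along any sequence with $\min_in_i\to\infty$, $Y_{\mathbf n}$ converges in distribution to $\Phi^k$ if and only if $\Delta(\mathbf n)\to0$.

<u>Proof of Lemma A.3</u> By the central limit theorem, the product of the marginal laws of $Y_{\mathbf n}$ converges to $\Phi^k$. The functions $\cos(tx)$ and $\sin(tx)$, divided by $\max(1,|t|)$, belong to $\mathcal L$. Hence, at $(t_1,\dots,t_k)$, the characteristic function of $Y_{\mathbf n}$ differs from that of the product law by at most

$$2^k\Delta(\mathbf n)\prod_i\max(1,|t_i|).$$

Lévy's continuity theorem gives the *if* part.

Conversely, the functions $\prod_if_i(x_i)$ with $f_i\in\mathcal L$ are uniformly bounded and uniformly Lipschitz. Weak convergence is uniform over such a class [Dudley (1989, Theorem 11.3.3)]. Applying this to the law of $Y_{\mathbf n}$ and to the product law gives $\Delta(\mathbf n)\to0$. $\square$
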